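# ON THE SAMPLE SIZE NEEDED FOR NONNORMAL ASYMPTOTICS OF OPTIMAL SOLUTIONS OF STOCHASTIC PROGRAMS: THE CASE OF SAMPLE MEANS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Without strict complementarity, the estimated solution of a smooth, locally strongly convex stochastic program on a polyhedral set has as its limit law a mixture of $H$ conditioned normal distributions. This paper determines the worst-case order of the error of that mixture, on convex sets and for the linearized solution. It assumes that a fixed number $q\ge2$ of parameters is estimated by the mean of $\nu$ i.i.d. observations with bounded standardized third moment. The worst-case error tends to zero if and only if $H/\nu\to0$, whereas termwise use of the Berry–Esseen theorem requires $H^2/\nu\to0$. An example with two parameters shows that the necessary sample size can be exponential in the number of variables.

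## CONTENTS

1. Introduction
2. The peaks of the characteristic function
3. The error on one stability set
4. The packing of stability sets
5. The upper bound
6. The lower bound
7. Exponentially large samples
8. Discussion

## 1. INTRODUCTION

A stochastic program whose probability measure is known up to a parameter has the form

$$\text{minimize } g(x,y):=E_{P_y}f(x,\xi)\ \text{ on } S\subset\mathbb R^n. \tag{1}$$

The true value $\eta$ of $y\in\mathbb R^q$ is replaced by an estimate $y^\nu$ based on $\nu$ observations, and $x(y^\nu)$ serves in place of the true optimal solution $x(\eta)$. Dupačová (1988) described the limit law of $\sqrt\nu(x(y^\nu)-x(\eta))$ without assuming strict complementarity. We ask how many observations are needed before this law may be used. Throughout, $q\ge2$. The first two assumptions below are hers.

**B1 – Smoothness.** The derivatives $\nabla^2_{xx}g$ and $\nabla^2_{xy}g$ are continuous near $[x(\eta),\eta]$. Their values at this point are denoted by $C$ and $B$, and $C$ is positive definite.

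**B2 – Polyhedrality.** The set $S$ is convex polyhedral and has interior points.

**B3 – Sample means.** The estimate $y^\nu$ is the mean of i.i.d. vectors $Y_1,\dots,Y_\nu$ with expectation $\eta$, nonsingular covariance matrix $\Sigma$, and $\beta:=E|\Sigma^{-1/2}(Y_1-\eta)|^3<\infty$.

Let $S_0$ be the cone of directions tangent to $S$ at $x(\eta)$ and orthogonal to $\nabla_xg(x(\eta),\eta)$. Let $X(w)$ solve the quadratic program

$$\text{minimize } \tfrac12x^TCx-w^Tx\ \text{ on } S_0. \tag{2}$$

**Assertion 1** (Robinson 1987, Dupačová 1988). Under B1 and B2, the local optimal solution near $x(\eta)$ satisfies

$$x(y)-x(\eta)=X(-B(y-\eta))+o(|y-\eta|). \tag{3}$$

**Assertion 2** (Guddat 1976). The stability sets $\sigma(F)=\{w:X(w)\in F\}$, where $F$ runs through the relatively open faces of $S_0$, are convex cones that partition $\mathbb R^n$. On each of them $X$ is linear.

The limit law is therefore that of $X(w)$ with $w\sim N(0,B\Sigma B^T)$. Formula (37) of Dupačová (1988) writes it as

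$$P\{X(w)\in U\}=\sum_{h=1}^H P\{R_hw\in U\mid w\in\sigma(F_h)\}\,P\{w\in\sigma(F_h)\}, \tag{4}$$

where $R_h$ is the matrix of $X$ on $\sigma(F_h)$. We keep only the terms of positive weight and call $H$ the *number of components*. With $w^\nu=-B(y^\nu-\eta)$, the error of (4) is

$$\Delta_\nu=\sup_U\left|P\{\sqrt\nu X(w^\nu)\in U\}-P\{X(w)\in U\}\right|, \tag{5}$$

where $U\subset\mathbb R^n$ runs through the convex Borel sets. In all our examples the remainder in (3) vanishes identically, so the lower bounds concern the optimal solutions themselves.

The limit theorem has been extended widely; see Shapiro (1989), King and Rockafellar (1993) and Andrews (1999). For smooth statistics with normal limits, rates of convergence are given by Pinelis and Molzon (2016) and Shao and Zhang (2022). For (5), the best available tool known to us is the following explicit form of a theorem of Bentkus (2003). Here $Z^\nu=\sqrt\nu\,\Sigma^{-1/2}(y^\nu-\eta)$, and $\gamma$ is the standard normal law on $\mathbb R^q$.

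**Assertion 3** (Raič 2019, Theorem 1.1). Under B3, every convex Borel set $A\subset\mathbb R^q$ satisfies

$$|P\{Z^\nu\in A\}-\gamma(A)|\le(42q^{1/4}+16)\,\beta/\sqrt\nu .$$

Applied to each stability set, it gives $\Delta_\nu=O(H/\sqrt\nu)$. Recent work on the constant for convex sets (Ling 2026, Zhilova 2026) does not affect the factor $H$. Raič's extension to nonconvex sets is linear in their Gaussian perimeter, which can here be of order $H$.

We shall prove that under B1–B3, for fixed $q$ and a fixed bound (at least $q^{3/2}$) on $\beta$, the supremum of $\Delta_\nu$ over problems with at most $H$ components has the exact order

$$r(\nu,H)=\min\left\{1,\ \frac H{\sqrt\nu},\ \sqrt{\frac H\nu\,\log\Big(2+\frac\nu H\Big)}\right\}. \tag{6}$$

Thus the termwise bound is sharp for $H$ up to about $\log\nu$. Beyond that it can be improved to (6), and no further. The order is the same for every $q\ge2$ and does not involve $n$, $B$ or $C$.

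The upper bound rests on the following mechanism. A sum can deviate strongly from the normal law on a thin cone only if its characteristic function has a peak almost orthogonal to the cone (Section 3). The peaks are far apart (Section 2). Neighboring thin cones are almost parallel, because they cannot cross, so they have to share a small number of peaks (Section 4). We shall measure the shape of a cone by

**Assertion 4** (John 1948). Let $\mathbb B$ be the open unit ball of $\mathbb R^q$. For every nonempty bounded open convex set $K$ there are a point $b$ and a symmetric positive definite matrix $M$ with $b+M\mathbb B\subset K\subset b+qM\mathbb B$.

The signs $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $q$.

## 2. THE PEAKS OF THE CHARACTERISTIC FUNCTION

We first locate the frequencies at which a sum differs from a normal vector. Their sparseness was already exploited by Esseen (1945) in his estimate for balls.

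Put $\delta=\beta/\sqrt\nu$ and $T=1/(4\delta)$. In Sections 2–4 we assume B3 and $\delta\le\delta_0$, where $\delta_0=\delta_0(q)$ is sufficiently small. Since $\beta\ge1$, we have $\nu\ge\delta^{-2}$.

Let $\zeta=\Sigma^{-1/2}(Y_1-\eta)$ and $\vartheta=\nu^{-1/2}\zeta\,1\{|\zeta|\le\sqrt\nu\}$. Let $\mu$ be the law of the sum of $\nu$ independent copies of $\vartheta$. On any Borel set, $\mu$ differs from the law of $Z^\nu$ by at most $\nu P\{|\zeta|>\sqrt\nu\}\le\delta$. Moreover,

$$\nu|E\vartheta|\le\delta,\qquad 0\preceq I-\nu E\vartheta\vartheta^T\preceq\delta I,\qquad \nu E|\vartheta|^j\le\delta\quad(j\ge3). \tag{7}$$

Let $\varphi$ be the characteristic function of $\vartheta$, so that $\hat\mu=\varphi^\nu$. With an independent copy $\vartheta'$, define $D\ge0$ by

$$D(t)^2=\nu(1-|\varphi(t)|^2)=\frac\nu2E\big|1-e^{it\cdot(\vartheta-\vartheta')}\big|^2 .$$

Minkowski's inequality gives $D(t\pm t')\le D(t)+D(t')$. From (7) and $1-\cos s\ge s^2/2-|s|^3/6$ we get

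$$D(t)^2\ge|t|^2\big(1-\delta-\delta^2-\tfrac43\delta|t|\big)\ge|t|^2/4\qquad\text{for }|t|\le T. \tag{8}$$

Consequently,

$$D(t),D(t')\le s\quad\Longrightarrow\quad|t-t'|>T\ \text{ or }\ |t-t'|\le4s. \tag{9}$$

As $8\sqrt T<T$, the set $\{D\le\sqrt T\}$ splits into compact clusters of diameter at most $4\sqrt T$, at mutual distances greater than $T$. Choose a minimizer of $D$ in each cluster, taking $0$ in the cluster of $0$. Call the set of these points $\Lambda$, and put $\Lambda^*=\Lambda\setminus\{0\}$. If $t$ lies in the cluster of $u\in\Lambda$, then (9) with $s=D(t)$ gives $|t-u|\le4D(t)$.

We also need derivatives of orders $|\alpha|\le q+1$. Let us distinguish two cases.

(i) $|t|>T$. For $|\alpha|\ge2$ we have $\nu|\partial^\alpha\varphi|\lesssim1$. By the Cauchy–Schwarz inequality,

$$\nu|\nabla\varphi|\le\nu\big|E\vartheta(e^{it\cdot\vartheta}-\varphi)\big|+\nu|E\vartheta|\le\sqrt q\,D+1 .$$

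Since $|\varphi|^{\nu-q-1}\le e^{-D^2/3}$, the chain rule yields

$$|\partial^\alpha\hat\mu|\lesssim(1+D)^{q+1}e^{-D^2/3}\lesssim e^{-D^2/4}.$$

Either $D(t)>\sqrt T$, or $D(t)\ge|t-u|/4$ for some $u\in\Lambda^*$. Also $|\partial^\alpha\hat\gamma(t)|\lesssim e^{-T/4}$.

(ii) $|t|\le T$. Put $\chi=\nu(\varphi-1)$. Then $|\chi|\le\delta|t|+|t|^2/2\le\nu/2$. Taylor's formula and (7) give $|\partial^\alpha(\chi+|t|^2/2)|\lesssim\delta(1+|t|)^3$. The difference $\nu\log\varphi-\chi$ is $\chi^2/\nu$ times a fixed function of $\chi/\nu$ that is analytic in the unit disc. Hence $\psi=\nu\log\varphi+|t|^2/2$ satisfies $|\partial^\alpha\psi|\lesssim\delta(1+|t|)^{a}$ for some $a=a(q)$.

Now $\hat\mu-\hat\gamma=\hat\gamma(e^\psi-1)$ and $|e^\psi-1|\le|\psi|\max(1,|e^\psi|)$. By (8), $|\hat\gamma e^\psi|=|\hat\mu|\le e^{-|t|^2/8}$. The product rule gives $|\partial^\alpha(\hat\mu-\hat\gamma)|\lesssim\delta e^{-|t|^2/9}$.

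Finally, $D\le2\sqrt T$ on $\Lambda-\Lambda$, so (9) applies to this set too. We have proved

**LEMMA 1.** *Distinct points of $\Lambda$ are more than $T$ apart. Any two points of $\Lambda-\Lambda$ are more than $T$ apart or at most $8\sqrt T$ apart. For all $t$ and $|\alpha|\le q+1$,*

$$|\partial^\alpha(\hat\mu-\hat\gamma)(t)|\lesssim\delta e^{-|t|^2/9}+e^{-T/4}+\sum_{u\in\Lambda^*}e^{-|t-u|^2/64}. \tag{10}$$

## 3. THE ERROR ON ONE STABILITY SET

We want an error bound that is proportional to the weight of the cone. Let $\sigma\subset\mathbb R^q$ be a nonempty open convex cone and $p=\gamma(\sigma)$. Apply Assertion 4 to $K=\sigma\cap\mathbb B$. This set has volume $p\operatorname{vol}\mathbb B$, and its closure contains $0$. Therefore

$$\|M\|\le1,\qquad\det M\asymp p,\qquad|M^{-1}z|\le2q|z|\ \text{ for } z\in\operatorname{clo}\sigma. \tag{11}$$

Define

$$\lambda=\min_{u\in\Lambda^*}|Mu|,\qquad G=\sum_{u\in\Lambda^*}e^{-|Mu|^2/512}, \tag{12}$$

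with $\lambda=\infty$ if $\Lambda^*$ is empty. The number $\lambda$ plays the part of the lattice width in the geometry of numbers. Assume $p\ge T^{-2}$ and $\lambda\ge1$, and put $\epsilon=2/\min(\lambda,T)\le2$.

**Smoothing.** Fix a random vector $V$ whose characteristic function is smooth and supported in $\mathbb B$. Its density may be taken as the normalized square of the Fourier transform of a real, even, smooth function supported in $\frac12\mathbb B$. All moments of $V$ are finite. Let $m$ and $m_0$ be the densities of the convolutions of $\mu$ and $\gamma$ with the law of $\epsilon MV$.

The characteristic function of $\epsilon MV$ has derivatives $\lesssim1$ up to order $q+1$. It vanishes outside the ellipsoid $\{|Mt|\le1/\epsilon\}$, whose volume is $\lesssim T^q/p\le T^{q+2}$. For $t$ in this ellipsoid and $u\in\Lambda^*$ we have $|t-u|\ge|M(t-u)|\ge|Mu|/2$, so

$$e^{-|t-u|^2/64}\le e^{-|Mu|^2/512}\,e^{-|t-u|^2/128}.$$

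Integrate (10) over the ellipsoid and use $T^{q+2}e^{-T/4}\lesssim\delta$. Fourier inversion gives

$$|m(z)-m_0(z)|\lesssim\frac{\delta+G}{(1+|z|)^{q+1}},\qquad m_0(z)\lesssim\frac1{(1+|z|)^{q+1}}. \tag{13}$$

In particular, $\int_\sigma|m-m_0|\lesssim p(\delta+G)$.

**Removal of the smoothing.** Let $A\subset\sigma$ be a convex Borel set. We may assume that $\partial A\ne\emptyset$. Put

$$d(z)=\inf_{z'\in\partial A}|M^{-1}(z-z')|,\qquad\Psi(z)=(1+d(z)/\epsilon)^{-2q-2}.$$

Markov's inequality and the bound $\Psi(z+\epsilon MV)\ge\Psi(z)(1+|V|)^{-2q-2}$ show that

$$|1_A(z)-P\{z+\epsilon MV\in A\}|\le P\{\epsilon|V|\ge d(z)\}\lesssim\Psi(z)\lesssim E\Psi(z+\epsilon MV).$$

(For envelopes of this kind in discrepancy theory, see Colzani, Gigante and Travaglini 2011.) Integrating with respect to $\mu$ and $\gamma$ and using (13), we obtain

$$\Big|\mu(A)-\int_Am\Big|+\Big|\gamma(A)-\int_Am_0\Big|\lesssim(1+G)\int\frac{\Psi(z)\,dz}{(1+|z|)^{q+1}}. \tag{14}$$

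To estimate the integral, split $\partial A$ into the pieces $\Gamma_j$ on which $2^j\le1+|z'|<2^{j+1}$, $j\ge0$. By (11), $M^{-1}\Gamma_j$ lies on the boundary of a convex set of diameter $\lesssim2^j$. Its $s$-neighborhood therefore has volume $\lesssim s(2^j+s)^{q-1}$. On the image of this neighborhood under $M$ we have $1+|z|\ge2^j/(1+s)$, because $\|M\|\le1$. Thus

$$\int_{\{d<s\}}\frac{dz}{(1+|z|)^{q+1}}\lesssim\sum_{j\ge0}p\,s(2^j+s)^{q-1}\Big(\frac{1+s}{2^j}\Big)^{q+1}\lesssim p\,s(1+s)^{2q}.$$

It follows that the integral in (14) is

$$\lesssim\int_0^\infty(1+s)^{-2q-3}\,p\,\epsilon s\,(1+\epsilon s)^{2q}\,ds\lesssim p\,\epsilon .$$

As $\epsilon\le2$ and $\epsilon\lesssim\delta+1/\lambda$, the outcome is

**LEMMA 2.** *If $p\ge T^{-2}$ and $\lambda\ge1$, then every convex Borel set $A\subset\sigma$ satisfies*

$$|\mu(A)-\gamma(A)|\lesssim p\,(\delta+\lambda^{-1}+G). \tag{15}$$

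## 4. THE PACKING OF STABILITY SETS

We now show that $\lambda$ can be small for only a few of a family of disjoint cones. Let $\sigma_1,\dots,\sigma_H$ be disjoint nonempty open convex cones, with $p_h,K_h,b_h,M_h$ as in Section 3. Fix a threshold $p\ge T^{-2}$ and a number $s>0$, and put

$$\omega=s/T,\qquad\rho=\omega/\sqrt p .$$

Call $(h,k)$ a *pair* if $p_h\ge p$, $k\in T^{-1}\Lambda^*$ and $|M_hk|\le\omega$. Our aim is to show that the sum of $p_h$ over all pairs is $\lesssim\rho^2(1+\rho)^q$. Note that the points of $T^{-1}\Lambda$ are more than $1$ apart.

Let $\tau_h\le\ell_h$ be the two smallest eigenvalues of $M_h$, and let $e_h$ be a unit eigenvector for $\tau_h$. By (11), every pair satisfies

$$1\ge\ell_h^2\ge\ell_h\tau_h\gtrsim p\ge T^{-2}, \tag{16}$$

$$|k\cdot z|\le2q\omega\ \text{ on }K_h,\qquad1\le|k|\le\omega/\tau_h,\qquad\operatorname{dist}(k,\mathbb Re_h)\le\omega/\ell_h\lesssim\rho. \tag{17}$$

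Put $R_0=a_0(1+\rho)$, where $a_0=a_0(q)\ge16$ will be fixed below.

**Short vectors.** For a given $k$, the sets $K_h$ of its pairs are disjoint and lie in a slab of width at most $4q\omega$. Hence the pairs with $|k|\le R_0$ contribute $\lesssim\omega R_0^q$. If a pair exists at all, then $p\lesssim\tau_h\le\omega$, so $\omega\lesssim\omega^2/p=\rho^2$. This contribution is thus of the required size.

**Long vectors.** Divide the other pairs into classes according to

$$\ell\le\ell_h<2\ell,\qquad\tau\le\tau_h<2\tau,\qquad R<|k|\le2R,$$

where $\ell,\tau\in\{1,\frac12,\frac14,\dots\}$ and $R\in\{R_0,2R_0,4R_0,\dots\}$. Fix a nonempty class. To each index $h$ occurring in it, attach the cylinder

$$\Pi_h=b_h+\tfrac12M_h(\mathbb B\cap e_h^\perp)+[-\ell/R,\ell/R]\,e_h\subset2\mathbb B,\qquad\operatorname{vol}\Pi_h\asymp\frac{p_h\ell}{R\tau}. \tag{18}$$

Fix a point $z$ lying in at least one cylinder. In three steps we count the pairs of the class for which $z\in\Pi_h$.

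(i) *The cones are almost parallel.* Let $z_h$ be the orthogonal projection of $z$ on the hyperplane $b_h+e_h^\perp$. Then

$$|z-z_h|\le\ell/R,\qquad z_h+\tfrac12M_h\mathbb B\subset K_h. \tag{19}$$

So $K_h$ contains the open disc of radius $\ell/2$ about $z_h$ in this hyperplane. Suppose that the hyperplanes of $h$ and $h'$ make an angle $\alpha>0$. Since $|z_h-z_{h'}|\le2\ell/R$, they have a common point within $4\ell/(R\sin\alpha)$ of both $z_h$ and $z_{h'}$. The discs are disjoint, so $\sin\alpha\le8/R$.

Let $e$ be any one of the vectors $e_h$ in question. By (17) and (19), all vectors $k$ being counted satisfy

$$\operatorname{dist}(k,\mathbb Re)\lesssim1+\rho,\qquad|k\cdot z|\le\ell':=2q\omega+2\ell\lesssim(1+\rho)\ell. \tag{20}$$

The constants here do not depend on $a_0$. We fix $a_0$ so large that the first bound is at most $R_0/2$. Then $|k\cdot e|\ge R/2$.

(ii) *Each $k$ serves few cones.* The line $z+\mathbb Re$ meets the hyperplane of $h$ at a point $z'$ with $|z'-z_h|\le\ell/R<\ell/4$. By (19), $K_h$ contains $z'+\frac14M_h\mathbb B$, and hence a segment of the line of length $\tau/2$. For a given $k$ these segments are disjoint. By (17) they lie in an interval of length $4q\omega/|k\cdot e|\le8q\omega/R$. Each $k$ therefore occurs with $\lesssim\omega/(R\tau)$ indices $h$.

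(iii) *There are few vectors $k$.* Let $N(z)$ be their number, with $N(z)=0$ outside the cylinders. By (20) they lie in a tube of length $4R$ and radius $\lesssim1+\rho$, so

$$N(z)\lesssim(1+\rho)^{q-1}R .$$

We improve this for most $z$. Put $\theta=1/(2q+2)$ and $Q=\ell^{-\theta}\ge1$. Let $\mathcal L$ be the set of nonzero vectors of $T^{-1}(\Lambda-\Lambda)$ of length at most $Q$; all of them have length greater than $1$. Call $z\in2\mathbb B$ *exceptional* if $|k'\cdot z|\le2\ell'$ for some $k'\in\mathcal L$.

A maximal subset of $\mathcal L$ with mutual distances greater than $1$ has $\lesssim Q^q$ elements. By Lemma 1 and (16), every vector of $\mathcal L$ is within $8T^{-1/2}\lesssim\sqrt\ell$ of this subset. The exceptional points thus lie in $\lesssim Q^q$ slabs of width $\lesssim(1+\rho)\sqrt\ell$, and their volume is $\lesssim(1+\rho)\ell^\theta$.

Suppose that $z$ is not exceptional and $N(z)\ge1$. By (20), the vectors $k$ and the origin are more than $Q$ apart from one another. In particular $Q<2R$. Packing balls of radius $Q/2$ about these vectors gives $N(z)\lesssim(1+\rho)^{q-1}R/Q$. Taking the two kinds of points together,

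$$\int N(z)\,dz\lesssim(1+\rho)^qR\,\ell^\theta. \tag{21}$$

**Summation.** By (18), (ii) and (21), the sum over the pairs of one class satisfies

$$\frac\ell{R\tau}\sum p_h\lesssim\sum\operatorname{vol}\Pi_h\lesssim\frac\omega{R\tau}(1+\rho)^qR\,\ell^\theta ,$$

that is, $\sum p_h\lesssim(1+\rho)^q\,\omega R\,\ell^{\theta-1}$.

Three geometric series remain. Summation over $R\le\omega/\tau$ gives $(1+\rho)^q\omega^2\ell^\theta/(\ell\tau)$. Summation over $\tau\gtrsim p/\ell$ gives $(1+\rho)^q\rho^2\ell^\theta$. Summation over $\ell\le1$ completes the proof of

**LEMMA 3.** *For disjoint nonempty open convex cones, $p\ge T^{-2}$, $s>0$ and $\rho=s/(T\sqrt p)$,*

$$\sum_{h:\,p_h\ge p}p_h\,\#\{u\in\Lambda^*:|M_hu|\le s\}\lesssim\rho^2(1+\rho)^q. \tag{22}$$

## 5. THE UPPER BOUND

Assume in addition that $\sum_hp_h=1$. Let $A$ be a Borel set whose intersection with each $\sigma_h$ is convex. Let $\mathcal E_h$ be the supremum of $|\mu(A')-\gamma(A')|$ over convex Borel sets $A'\subset\sigma_h$. Since $\gamma$ is carried by the cones and $\mu\ge0$,

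$$\gamma(A)-\mu(A)\le\sum_h\big[\gamma(A\cap\sigma_h)-\mu(A\cap\sigma_h)\big].$$

The same inequality holds for the complement of $A$, which meets $\sigma_h$ in a difference of two nested convex sets. Hence

$$|\mu(A)-\gamma(A)|\le\sum_h\min\{p_h,2\mathcal E_h\}. \tag{23}$$

In particular, the mass of $\mu$ on the boundaries needs no separate estimate.

Inequality (23) holds for any probability measure in place of $\mu$. For the law of $Z^\nu$, Assertion 3 bounds its right side by a multiple of $H\delta$. It remains to obtain the third term of $r(\delta^{-2},H)$. We may assume $\delta\le\delta_0$ and $H\le T^2$, since otherwise that term is $\gtrsim1$.

Put $J=\lfloor\log_2(T\sqrt H)\rfloor$ and $p_*=2^{-J}\ge T^{-2}$. The cones with $p_h<p_*$ contribute at most $Hp_*\le2\sqrt H/T$ to (23). Each of the others contributes $\lesssim p_h(\delta+\lambda_h^{-1}+G_h)$. This is Lemma 2 if $\lambda_h\ge1$, and it is trivial if $\lambda_h<1$. The terms $p_h\delta$ add up to at most $\delta$.

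For the terms with $G_h$, write

$$G_h=\int_0^\infty\frac s{256}\,e^{-s^2/512}\,\#\{u\in\Lambda^*:|M_hu|\le s\}\,ds$$

and apply (22) with $p=p_*$, for which $\rho\le s$. This gives

$$\sum_{p_h\ge p_*}p_hG_h\lesssim\frac1{T^2p_*}\le\frac{\sqrt H}T .$$

For the terms with $\lambda_h$, consider the $H_j$ cones with $2^{-j}\le p_h<2^{1-j}$, where $0\le j\le J$. Clearly $H_j\le2^j$. The number of them with $\lambda_h\le s$ is $\lesssim2^j\rho^2$, where $\rho=2^{j/2}s/T$. This follows from (22) if $\rho\le1$, and from $H_j\le2^j$ otherwise. So the $i$-th smallest $\lambda_h$ in this group is $\gtrsim T2^{-j}\sqrt i$. The sum of $p_h/\lambda_h$ over the group is then

$$\lesssim T^{-1}\sum_{i\le H_j}i^{-1/2}\lesssim T^{-1}\sqrt{H_j}.$$

The sum of $\sqrt{H_j}$ over $j\le\log_2H$ is $\lesssim\sqrt H$. At most $1+\log_2(T/\sqrt H)$ values of $j$ remain, and $\sum H_j\le H$. By the Cauchy–Schwarz inequality,

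$$|\mu(A)-\gamma(A)|\lesssim T^{-1}\sqrt{H\log(2+T^2/H)} .$$

Passing from $\mu$ to the law of $Z^\nu$ adds at most $\delta$.

To return to program (2), note that $\sqrt\nu X(w^\nu)=X(-B\Sigma^{1/2}Z^\nu)$. Take for $\sigma_h$ the interior of the preimage of $\sigma(F_h)$ under $-B\Sigma^{1/2}$. By Assertion 2, these cones are disjoint and convex, and their weights add up to one. For convex $U$, the set $A=\{z:X(-B\Sigma^{1/2}z)\in U\}$ meets each of them in a convex set. We arrive at

**THEOREM 1.** *Let $q\ge2$ and let B3 hold. Let $\sigma_1,\dots,\sigma_H$ be disjoint open convex cones in $\mathbb R^q$ of total $\gamma$-measure one. For every Borel set $A$ that meets each of them in a convex set,*

$$|P\{Z^\nu\in A\}-\gamma(A)|\le c_q\,r(\nu/\beta^2,H),$$

*where $c_q$ depends only on $q$. In particular, under B1–B3, a program with $H$ components satisfies*

$$\Delta_\nu\le c_q\,r(\nu/\beta^2,H)\le c_q\,\beta\,r(\nu,H).$$

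## 6. THE LOWER BOUND

Our examples use the *coin model*. Under $P_y$, the coordinates of $\xi\in\{-1,1\}^q$ are independent, with mean vector $y\in(-1,1)^q$. The true parameter is $\eta=0$, and $y^\nu$ is the sample mean. Thus B3 holds with $\Sigma=I$ and $\beta=q^{3/2}$. Only two coordinates will enter the programs, so we write everything for $q=2$. All constants in this section are absolute.

We shall give one coordinate of the solution a large atom that the limit law does not have. Suppose first that $4\le H\le\nu/25$, and put

$$L=\min\{\lfloor H/4\rfloor,\lfloor\log_{25}(\nu/H)\rfloor\},\qquad R=\big\lfloor\sqrt{H/(4L)}\big\rfloor .$$

Then $L,R\ge1$ and

$$4LR^2\le H,\qquad5^LR<\sqrt\nu,\qquad LR/\sqrt\nu\gtrsim r(\nu,H). \tag{24}$$

The vector $\nu y^\nu$ lies in the shifted lattice $(\nu+2\mathbb Z)^2$. By Stirling's formula, each point of this lattice in $[0,2\sqrt\nu]^2$ has probability $\gtrsim1/\nu$.

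Consider the reduced fractions $a/b\in[0,1)$ with $1\le b\le R$. Their number $\Phi$ satisfies $R^2\lesssim\Phi\le R^2$. For each fraction and each $j=1,\dots,L$, choose $d\in\{4^j,4^j+1\}$ of the same parity as $\nu(b-a)$. Form the segment

$$\{z:\ bz_2-az_1=d,\ \ \sqrt\nu\le z_1\le2\sqrt\nu\}. \tag{25}$$

Since $a$ and $b$ are coprime, the line of (25) contains lattice points whose first coordinates are spaced by $2b$. The segment therefore contains at least $\sqrt\nu/(4R)$ of them. On the segment, the slope $z_2/z_1$ runs through

$$\Big[\frac ab+\frac d{2b\sqrt\nu},\ \frac ab+\frac d{b\sqrt\nu}\Big]. \tag{26}$$

These $L\Phi$ intervals are disjoint and lie in $(0,1)$. For a fixed fraction, this follows from $4^j+1<4^{j+1}/2$. The next fraction in $[0,1]$ with denominator at most $R$ is at distance at least $1/(bR)$, which exceeds $d/(b\sqrt\nu)$ by (24).

Define a continuous function $\phi$ by $\phi(s)=(bs-a)/d$ on each interval (26), by linear interpolation between consecutive intervals, and as a constant on each of the two remaining half-lines. With its $m=2L\Phi$ knots $s_i$, it can be written as

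$$\phi(s)=c_0+\sum_{i=1}^mc_i(s-s_i)_+ .$$

Take

$$f(x,\xi)=\Big(x_0-c_0\xi_1-\sum_{i=1}^mc_ix_i\Big)^2+\sum_{i=1}^m(x_i-\xi_2+s_i\xi_1)^2,\qquad S=\mathbb R\times\mathbb R^m_+. \tag{27}$$

Then $g(x,y)-f(x,y)$ does not depend on $x$, and B1 and B2 hold. The optimal solution is

$$x_i(y)=(y_2-s_iy_1)_+\quad(i\ge1),\qquad x_0(y)=c_0y_1+\sum_{i=1}^mc_i(y_2-s_iy_1)_+ .$$

It is positively homogeneous, so the remainder in (3) vanishes. The lines $y_2=s_iy_1$ cut the plane into $2m$ sectors, and the optimal face is constant on each. The number of components is therefore at most $2m\le4LR^2\le H$.

For $z_1>0$ we have $x_0(z)=z_1\phi(z_2/z_1)$, which equals $1$ on every segment (25). Hence

$$P\{x_0(y^\nu)=1/\nu\}\gtrsim L\Phi\cdot\frac{\sqrt\nu}R\cdot\frac1\nu\gtrsim r(\nu,H).$$

The limit law has no atom other than possibly $0$, because a nonzero level set of $x_0$ meets each ray from the origin at most once. The supremum distance between the two distribution functions is thus at least half the mass of the atom.

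Two cases remain. If $\nu\ge100$ and $H>\nu/25$, the construction with $\lfloor\nu/25\rfloor$ in place of $H$ gives an error $\gtrsim1$. If $H<4$ or $\nu<100$, then $r(\nu,H)\lesssim\nu^{-1/2}$, and we take $f=(x_0-\xi_1)^2$ on $S=\mathbb R$. This program has one component and a normal limit, while its estimated solution has an atom of mass $\gtrsim\nu^{-1/2}$. Altogether we have

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. For all $q\ge2$ and all positive integers $\nu$ and $H$, some least squares program in the coin model satisfies B1–B3, has at most $H$ components, and has a coordinate $x_0$ for which*

$$\sup_{t\in\mathbb R}\Big|P\{\sqrt\nu\,(x_0(y^\nu)-x_0(\eta))\le t\}-P\{X_0(w)\le t\}\Big|\ge c\,r(\nu,H).$$

*The dependence of Theorem 1 on $\nu$ and $H$, including the logarithm, is therefore best possible.*

## 7. EXPONENTIALLY LARGE SAMPLES

To produce an error of constant size, program (27) uses about $\nu$ variables. We now reduce this to $O(\log\nu)$.

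Solution paths with exponentially many pieces are known; see Murty (1980) and Mairal and Yu (2012). Here the pieces must also be placed so as to separate sample means from normal vectors. We achieve this by letting the program carry out the Euclidean algorithm. Fix an integer $N\ge2$ and $\varepsilon\in(0,1)$, and let $Z$ be standard normal in $\mathbb R^2$.

**The algorithm.** Start from $(u,v,s)=(|y_1|+|y_2|,|y_2|,|y_2|)$. At each step apply the first applicable rule:

1. if $2s\le u$, double $s$;
2. if $s\le u$, replace $u$ by $u-s$;
3. if $s>v$, halve $s$;
4. otherwise, replace $(u,v,s)$ by $(v,u,u)$.

This is repeated binary long division. From $(u,v,v)$ with $u\ge v>0$, the rules make $j=\lfloor\log_2(u/v)\rfloor$ doublings, at most $j+1$ subtractions, $j$ halvings and one exchange. They arrive at $(v,\,u\bmod v,\,u\bmod v)$. Once $v=s=0$, nothing changes.

For integer starting values with $u\le2N$, there are $O(\log N)$ divisions, and the numbers $j$ add up to at most $\log_2(2N)$. So $v=0$ after a fixed number $m=O(\log N)$ of steps. Write $v_m(y)$ for the value of $v$ at that time.

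The rules commute with positive scaling. Hence $v_m$ vanishes on the finite set $\mathcal Y$ of possible nonzero values of $y^1,\dots,y^N$. On the other hand, $v_m(y)>0$ whenever $y_1/y_2$ is irrational. For a sufficiently small $\kappa>0$, the function $F(y)=v_m(y)-\kappa(|y_1|+|y_2|)$ thus satisfies

$$F<0\ \text{ on }\mathcal Y,\qquad P\{F(Z)>0\}>1-\varepsilon. \tag{28}$$

If $F$ satisfies (28) and a sequence of Borel functions converges pointwise to $F$, then all its members with large index satisfy (28). This follows from the finiteness of $\mathcal Y$ and Fatou's lemma. We use it twice.

**Removal of the branchings.** Each step consists of a bounded number of choices of the form "$a$ if $t\le0$, and $a'$ if $t>0$". Replace each choice by

$$a+\min\{(a'-a)_+,Kt_+\}-\min\{(a-a')_+,Kt_+\}.$$

For given $a,a',t$, this has the correct value for all large $K$. By induction over the choices, the resulting function $F_K$ satisfies $F_K(y)=F(y)$ for all $K\ge K(y)$. Fix $K$ so that $F_K$ satisfies (28).

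Since $\min\{a,a'\}=a-(a-a')_+$ and $|a|=2a_+-a$, the computation can be arranged as a recursion

$$z_i=(l_i(z,y))_+,\qquad l_i(z,y)=b_i^Ty+\sum_{j<i}a_{ij}z_j,\qquad i=1,\dots,n, \tag{29}$$

with $n=O(\log N)$. Its solution $z^0(y)$ satisfies $l_n(z^0(y),y)=F_K(y)$.

**The quadratic program.** We use geometrically decreasing weights, as Xie and Seung (2003) did for layered networks. For $0<\alpha<1$, let $z^\alpha(y)$ minimize the strictly convex function

$$\tfrac12\sum_{i=1}^n\alpha^{2i}(z_i-l_i(z,y))^2\quad\text{on }\mathbb R^n_+ .$$

The optimality conditions are

$$z_i=\Big(l_i+\sum_{j>i}\alpha^{2(j-i)}a_{ji}(z_j-l_j)\Big)_+,\qquad i=1,\dots,n. \tag{30}$$

Compare (30) with (29). Induction on $i$ gives $|z^\alpha-z^0|\le c'\alpha^2(|z^\alpha|+|y|)$, where $c'$ depends only on the coefficients of (29). Hence $z^\alpha(y)\to z^0(y)$ as $\alpha\to0$. For small $\alpha$, the function $l_n(z^\alpha(y),y)$ therefore satisfies (28). By (30), its positive part is exactly $z_n^\alpha(y)$. Also $z^\alpha(0)=0$.

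In the variables $x_i=\alpha^iz_i$, this is program (1) with

$$f(x,\xi)=\frac12\sum_{i=1}^n\Big(x_i-\sum_{j<i}\alpha^{i-j}a_{ij}x_j-\alpha^ib_i^T\xi\Big)^2,\qquad S=\mathbb R_+^n .$$

Its Hessian tends to $I$ as $\alpha\to0$. Its solution is positively homogeneous in $y$, so the limit law is that of $x(Z)$. This gives

**THEOREM 3.** *There is an absolute constant $c$ with the following property. For every integer $N\ge2$ and every $\varepsilon\in(0,1)$, the coin model with $q=2$ admits a least squares program on $\mathbb R^n_+$ that satisfies B1–B3, has $n\le c\log N$ and $\|C-I\|\le\varepsilon$, and for which*

$$P\{x_n(y^\nu)=0\}=1\quad\text{for every }\nu\le N,\qquad\text{whereas}\qquad P\{X_n(w)=0\}<\varepsilon .$$

*In particular, $\Delta_\nu>1-\varepsilon$ for all $\nu\le N$.*

## 8. DISCUSSION

For fixed $q$, $\beta$ and a fixed small tolerance, Theorems 1 and 2 say that in the worst case formula (4) needs a number of observations proportional to its number of components. Taking for $A$ a union of preimages of stability sets shows that the upper bound also holds, in total variation, for the law of the optimal face of (2).

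On $S=\mathbb R^n_+$ we have $H\le2^n$. A large multiple of $2^n$ observations therefore suffices, where the termwise bound asks for $4^n$. Theorem 3 shows that exponential growth is unavoidable. We have not determined its best base, nor the dependence of $c_q$ on $q$.

Theorem 1 needs both the conical shape of the sets and the additive form of the estimate. In the coin model, $H$ parallel strips can have boundaries of probability $\gtrsim\min\{1,H/\sqrt\nu\}$ when $H\ge2$, so the termwise bound is sharp for general convex partitions. Likewise, one may rotate a planar sample mean to the nearest of $H\asymp\sqrt\nu$ equally spaced rays from $\eta$. This changes the estimate by only $O_P(1/\nu)$, yet it places all the mass on the boundaries of $H$ cones.

For nonquadratic programs, the remainder in (3) is a separate source of error, which Theorem 1 does not cover. The lower bounds concern distribution functions and active constraints, and so do not depend on the units of the variables. In Theorem 3 the coordinate $x_n$ is very small once $C$ has been scaled to be close to $I$. Expectations of Lipschitz functions behave better, since $X$ is Lipschitz with constant $\|C^{-1}\|$ whatever the value of $H$.

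## REFERENCES

Andrews, D.W.K. (1999): Estimation when a parameter is on a boundary. Econometrica 67, 1341–1383.

Bentkus, V. (2003): On the dependence of the Berry–Esseen bound on dimension. J. Statist. Plann. Inference 113, 385–402.

Colzani, L., G. Gigante and G. Travaglini (2011): Trigonometric approximation and a general form of the Erdős–Turán inequality. Trans. Amer. Math. Soc. 363, 1101–1123.

Dupačová, J. (1988): On nonnormal asymptotic behavior of optimal solutions of stochastic programming problems: The parametric case. IIASA WP-88-19, Laxenburg, Austria.

Esseen, C.-G. (1945): Fourier analysis of distribution functions. Acta Math. 77, 1–125.

Guddat, J. (1976): Stability in convex quadratic parametric programming. Math. Operationsforsch. u. Statist. 7, 223–245.

John, F. (1948): Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant. Interscience, New York, 187–204.

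King, A.J. and R.T. Rockafellar (1993): Asymptotic theory for solutions in statistical estimation and stochastic programming. Math. of Operations Research 18, 148–162.

Ling, Z. (2026): The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

Mairal, J. and B. Yu (2012): Complexity analysis of the Lasso regularization path. Proc. 29th Int. Conference on Machine Learning.

Murty, K.G. (1980): Computational complexity of parametric linear programming. Math. Programming 19, 213–219.

Pinelis, I. and R. Molzon (2016): Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. Electron. J. Statist. 10, 1001–1063.

Raič, M. (2019): A multivariate Berry–Esseen theorem with explicit constants. Bernoulli 25, 2824–2853.

Robinson, S.M. (1987): Local structure of feasible sets in nonlinear programming, Part III: Stability and sensitivity. Math. Programming Study 30, 45–66.

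Shao, Q.-M. and Z.-S. Zhang (2022): Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. Bernoulli 28, 1548–1576.

Shapiro, A. (1989): Asymptotic properties of statistical estimators in stochastic programming. Ann. Statist. 17, 841–858.

Xie, X. and H.S. Seung (2003): Equivalence of backpropagation and contrastive Hebbian learning in a layered network. Neural Computation 15, 441–454.

Zhilova, M. (2026): Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
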